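# Every Unique Word Is Optimal for Some Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniquely decodable one-to-one code (UDOOC), as defined by Liu, Lu and Chen, separates binary codewords, one of which is null, by a fixed unique word (UW). We ask which UWs minimize the average codeword length for at least one source. The answer is that all of them do. For every binary word there is a finite source whose optimal UWs, among those of all lengths, are exactly the words with the same overlap vector. We then estimate the smallest alphabet size $M$ at which a given UW of length $L$ can be optimal. As $L\to\infty$, the ratio $2^{-L}\log_2M$ tends to $\ln 2$ for unbordered UWs. For bordered UWs it lies between $2-o(1)$ and $4+o(1)$, and it tends to $2$ when the least period tends to infinity. Finally, using only the UWs $0\cdots01$ costs at most one bit per codeword, and this constant is best possible.

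## I. Introduction

A one-to-one code can be applied to a stream of source letters if a marker is inserted between consecutive codewords and is prevented from appearing elsewhere. Liu, Lu and Chen [1] analyzed this scheme, in which the choice of the marker determines the compression performance. We begin with their definition.

**Definition 1.** Let $k$ be a binary word of length $L\ge1$, called the UW. For $n\ge1$, a word $b$ of length $n$ is a *codeword* if $k$ occurs in $kbk$ only at the two ends. The null word is also a codeword, for every $k$. The number of codewords of length $n$ is denoted by $c_{k,n}$.

List the codeword lengths, each increased by $L$ to account for the UW, as
$$L=\ell_k(1)\le\ell_k(2)\le\cdots.$$
A source with $M$ letters has probabilities $p_1\ge\cdots\ge p_M>0$, and its average codeword length is $\sum_ip_i\ell_k(i)$.

An integer $i$ with $0\le i<L$ is a *period* of $k$ if $k_{i+1}\cdots k_L=k_1\cdots k_{L-i}$. For $i>0$ this common prefix and suffix is a *border*. The length-$L$ indicator vector of the periods is the *overlap vector*. UWs with the same overlap vector have the same codeword lengths, so no source can separate them.

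**Definition 2.** A UW is *optimal* for a source if it minimizes the average codeword length over all UWs of all lengths. It is *strictly optimal* if, in addition, every optimal UW has the same overlap vector.

Two families are singled out in [1]. The word $0^{L-1}1$ has the most short codewords, and $0^L$ has the fastest asymptotic growth. One might expect that every other UW can be discarded.

**Example 1.** For $L=3$ there are three overlap vectors.

| $k$ | $c_{k,0},\dots,c_{k,6}$ | growth rate |
|---|---|---|
| 001 | 1, 2, 4, 7, 12, 20, 33 | 1.618 |
| 010 | 1, 1, 2, 4, 7, 12, 21 | 1.755 |
| 000 | 1, 1, 1, 2, 4, 7, 13 | 1.839 |

The word $010$ trails $001$ at small lengths and $000$ at large lengths. Nevertheless, we shall see that for all large $M$ the source
$$p_i\ \propto\ \tfrac12\mathbf 1[i=1]+2^{-\ell_{010}(i)}+\frac{5}{2M\log_2M},\qquad 1\le i\le M,$$
has $010$ and $101$ as its only optimal UWs. ∎

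Our first result, Theorem 1, is that every UW is strictly optimal for some finite source. The number of overlap vectors of length $L$ is $\exp(\Theta(\log^2L))$ [2], and a list of candidates that serves every source must contain them all. The proof balances the Kraft sum of a UDOOC against its growth rate. Because codeword lengths are integers, a loss of Kraft sum can be charged at twice the rate at which a gain is credited. This factor of two is enough to separate a UW from all its neighbors.

Our second result, Theorem 2, shows how large the source must be. As $L\to\infty$, an unbordered UW first becomes optimal at $2^{(\ln2+o(1))2^L}$ letters. A bordered UW whose least period tends to infinity first becomes optimal at $2^{(2+o(1))2^L}$ letters. The lower bounds hold for every probability distribution. They support the observation in [1] that $0\cdots01$ is a good choice for alphabets of practical size.

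The closest earlier work concerns block codes. The codewords of one fixed length form a prefix-synchronized code in the sense of Gilbert [3], who conjectured that some marker $1\cdots10$ always gives the largest code. Guibas and Odlyzko [4] proved this for large block lengths over alphabets of size at most four, and encoders were given in [5]. Theorem 1 shows that variable-length coding behaves in the opposite way. Our asymptotic enumeration follows the method of [4], and so does the upper bound for unbordered words in Theorem 2.

Variable-length codes delimited by a pattern also appear as universal codeword sets [6], [7]. Patterns have been ordered by their avoidance counts and growth rates [8]–[10], and their first-hitting distributions have been compared in pairs [11]. To our knowledge, the question of which patterns can minimize an average codeword length has not been considered.

Section II collects combinatorial properties of UDOOCs. Section III constructs a source for each UW, Section IV treats the alphabet size, and Section V concludes. Two longer verifications are placed in the appendices.

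## II. Combinatorial Properties of UDOOCs

### A. Overlaps and Growth Rates

Fix $k$, and let $P$ be its set of periods. Let $\pi$ be the least positive period, with $\pi=L$ if $k$ is unbordered. We call $k$ *constant* if $\pi=1$ and *alternating* if $\pi=2$. Put
$$\varphi(t)=\sum_{i\in P}t^{L-1-i},\qquad \nu=\varphi(2),\qquad A=2^{1-L}\nu=\sum_{i\in P}2^{-i},\qquad x=A-1.$$
The binary expansion of $\nu$ is the overlap vector. Primed symbols always refer to a second UW $k'$, which is a *competitor* of $k$ if $\nu'\ne\nu$. Derivatives are written with a dot.

Set
$$\chi(t)=1-(2-t)\varphi(t),\qquad h(z)=z^L\chi(1/z)=z^L+(1-2z)\sum_{i\in P}z^i.$$
The words of length $n+L$ that begin and end with $k$ have generating function $h(z)/(1-2z)$. Cutting them at successive occurrences of $k$ gives the classical formula [4]
$$c_{k,n}=[z^{n+L}]\,\frac{2z-1}{h(z)},\qquad n\ge1.\tag{1}$$

We use two known facts.

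- All $c_{k,n}$ are positive, and $c_{k,n}^{1/n}\to g$, where $g\in[1,2)$ is the largest real zero of $\chi$ [1].
- Among words of equal length, $g$ is a strictly increasing function of $\nu$ [9], [10, Prop. 2.2].

Define
$$\varepsilon=2-g=\frac1{\varphi(g)},\qquad \gamma=\frac1{\log_2g},\qquad v=\frac{2^{1-L}}{\varepsilon},\qquad \vartheta=\varepsilon\dot\chi(g)=1-\varepsilon^2\dot\varphi(g),$$
with $\gamma=\infty$ when $g=1$. Since $\gamma$ is convex and increasing in $\varepsilon$, each $k$ with $g>1$ has a constant $c>0$ such that
$$\gamma'-\gamma\ge c(\varepsilon'-\varepsilon)\quad\text{for all }k'.\tag{2}$$
Let $\varepsilon_L$ be the value of $\varepsilon$ for $0^{L-1}1$, so that $\varepsilon_L(2-\varepsilon_L)^{L-1}=1$.

**Lemma 1 (Growth rates).** We have $\varepsilon_{L+1}\le\varepsilon\le\varepsilon_L$, with equality on the left exactly for constant words. Moreover, $\varepsilon_{L+1}<\varepsilon_L/2$ for $L\ge2$, and
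$$\frac{A}{2^{L-1}\varepsilon_L}\le v\le A.$$

*Proof.* The first claim follows from monotonicity in $\nu$ and the identity
$$\chi_{0^L1}(t)=(t-1)\chi_{0^L}(t).\tag{3}$$
For $L\ge2$ we have $(1-\varepsilon_L/4)^L>(1-\varepsilon_L/2)^{L-1}$. Hence $\chi_{0^L1}$ is negative at $2-\varepsilon_L/2$. It equals $1$ at $2$, which proves the second claim. Finally, $v=2^{1-L}\varphi(g)$ lies between $(1-\varepsilon_L/2)^{L-1}A$ and $A$. ∎

In particular, $v=(1+o(1))A$ as $L\to\infty$. Since $\varepsilon_6=0.03405\ldots$, we also have
$$\varepsilon_L<1.09\cdot2^{1-L}\qquad(L\ge6).\tag{4}$$

**Lemma 2 (Borders).** A nonconstant word has $A<4/3$, and its constant borders have length at most $\lfloor(L-1)/2\rfloor$. If a word has no constant border of length $m$, then the sum of $2^{b-1}$ over its border lengths $b\le m$ is less than $\frac23\,2^m$.

*Proof.* An alternating word has only even periods, and $\pi\ge3$ gives $A<5/4$. A constant border of length at least $L/2$ would make the whole word constant.

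The sum in the last claim, if nonempty, is the value of $\nu$ for the longest border involved. This is below $2^{m-1}$ if that border is shorter than $m$. Otherwise the border is nonconstant, and the first claim applies to it. ∎

### B. The Kraft Sum

Let
$$K=\sum_{i\ge1}2^{-\ell_k(i)},\qquad \delta=\sum_{m\ge2,\ m\pi\le L}2^{-m\pi}.$$
Table I lists the sixteen overlap vectors of length at most five.

**Table I.** One UW for each overlap vector with $L\le5$.

| $k$ | $K$ | $g$ | $\gamma$ | $k$ | $K$ | $g$ | $\gamma$ |
|---|---|---|---|---|---|---|---|
| 0 | 1 | 1 | ∞ | 0101 | 13/16 | 1.8832 | 1.09506 |
| 01 | 1 | 1 | ∞ | 0000 | 9/16 | 1.9276 | 1.05621 |
| 00 | 3/4 | 1.6180 | 1.44042 | 00001 | 1 | 1.9276 | 1.05621 |
| 001 | 1 | 1.6180 | 1.44042 | 00010 | 15/16 | 1.9332 | 1.05155 |
| 010 | 3/4 | 1.7549 | 1.23248 | 01001 | 7/8 | 1.9376 | 1.04790 |
| 000 | 5/8 | 1.8393 | 1.13747 | 00100 | 13/16 | 1.9417 | 1.04457 |
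| 0001 | 1 | 1.8393 | 1.13747 | 01010 | 3/4 | 1.9479 | 1.03959 |
| 0010 | 7/8 | 1.8668 | 1.11045 | 00000 | 17/32 | 1.9659 | 1.02540 |

**Proposition 1 (Kraft sum).** For every UW,
$$K=1-x+\delta\qquad\text{and}\qquad \varepsilon\ge2^{1-L}K.\tag{5}$$
Thus $K\le1$, with equality exactly for unbordered words. Constant words have $K=\frac12+2^{-L}$, and all other words have $K\ge\frac34$.

*Proof.* Append fair random bits to $k$. Almost surely $k$ occurs again, and it first does so at a shift $n>L$ with probability $c_{k,n-L}2^{-n}$.

The possible shifts $n\le L$ are the positive periods and $L$, each with probability $2^{-n}$. Suppose such an occurrence is preceded by one at shift $t>0$. Then $t$ and $n-t$ are periods not exceeding $L-\pi$. By the Fine–Wilf theorem [12], the greatest common divisor of two periods with sum at most $L$ is a period. Hence $t$ and $n-t$ are multiples of $\pi$. Conversely, an occurrence at $m\pi\le L$ with $m\ge2$ forces one at $\pi$.

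The first-return shifts $n\le L$ therefore have total probability $S=x+2^{-L}-\delta$. Adding the null codeword gives $K=1-S+2^{-L}=1-x+\delta$, and the stated values follow.

Each positive period, and also $L$, is a first-return shift plus an element of $P$. Thus $SA\ge x+2^{-L}$, which gives $KA\le1+2^{-L}$, that is, $K\varphi(2)\le2^{L-1}+\frac12$. For $L\ge6$,
$$\varphi(2)-\varphi(g)\ge(L-1)\varepsilon g^{L-2}\ge(L-1)\frac{g-1}{g^2}>1.$$
Since $K>\frac12$, we obtain $K\varphi(g)\le2^{L-1}$. For $L\le5$ this inequality is read from Table I. ∎

### C. UWs of Equal Length

The difference $\varphi-\varphi'$ can be small at $t=2$ because of cancellation. The next lemma shows that it is nevertheless stable near that point.

**Lemma 3.** Let $k'$ be a competitor of the same length $L\ge6$. Put $D=|\nu-\nu'|$ and $m=\deg(\varphi-\varphi')$. Then $2^m\le\max\{2^{\lfloor(L-1)/2\rfloor},3D\}$, and
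$$\frac78<R(t):=\frac{\varphi(t)-\varphi'(t)}{\nu-\nu'}\le1\qquad\text{for }2-\varepsilon_L\le t\le2.$$

*Proof.* By symmetry assume $\nu>\nu'$, so that $k'$ is nonconstant. Write $m_0=\lfloor(L-1)/2\rfloor$. If $m>m_0$, Lemma 2 applied to $k'$ gives $D>2^m/3$. This proves the first claim.

Using $t^m-\sum_{j<m}t^j=1-(2-t)\sum_{j<m}t^j$, write
$$\varphi(t)-\varphi'(t)=1-(2-t)\sum_{j<m}t^j+\sum_{j<m}e_jt^j,$$
where $e_j\ge0$ and $\sum_je_j2^j=D-1$. It follows that
$$0\le1-R(t)\le\varepsilon_LQ,\qquad Q=\frac{(2^m-1)+(D-1)(m-1)/2}{D}.$$

We claim that $Q\le2^{m_0}-1$. This is clear for $m\le m_0$. For $m>m_0$ we have $Q<3+(m-1)/2\le(L+3)/2$, which suffices when $L\ge7$. When $L=6$, either $m=3$ and $D\ge3$, or $m=4$, $k$ is constant and $D\ge21$. Both cases give $Q\le3$.

By (4), $\varepsilon_LQ<1.09\cdot\frac7{64}<\frac18$. ∎

## III. Construction of a Source for a Given UW

### A. A Sufficient Condition

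For parameters $\alpha,s\ge0$, consider the source
$$p_i\ \propto\ \alpha\mathbf 1[i=1]+2^{-\ell_k(i)}+\frac{s}{M\log_2M},\qquad1\le i\le M.\tag{6}$$
Its three terms test the length, the Kraft sum and the growth rate of a competitor. Put $\psi(y)=\max\{y,2y\}$ and
$$\Phi(k')=\alpha(L'-L)+\psi(K-K')+s(\gamma'-\gamma).$$

**Proposition 2 (Criterion for strict optimality).** The UW $k$ is strictly optimal for (6), for all large $M$, in each of the following cases:

1. $k$ is unbordered and $\alpha=s=0$;
2. $g>1$, $s>0$, and $\Phi(k')>0$ for every competitor $k'$.

*Proof.* Work with the unnormalized weights in (6). Since $\ell_{k'}(i)/\log_2i\to\gamma'$,
$$\frac1{M\log_2M}\sum_{i\le M}\ell_{k'}(i)\to\gamma'.$$
Also $\sum_i2^{-\ell_k(i)}\ell_k(i)<\infty$, because $g<2$. Thus the cost of $k$ stays bounded as $M\to\infty$, whereas the cost of $k'$ is at least $2^{-L}L'$. Only finitely many competitors matter, and it suffices to show that each has a positive limiting excess cost.

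Every integer $d$ satisfies $d\ge\psi(1-2^{-d})$. (A similar use of integrality appears in Cover's proof of competitive optimality [13].) With $d_i=\ell_{k'}(i)-\ell_k(i)$, we get
$$\sum_i2^{-\ell_k(i)}d_i\ \ge\ \sum_i\psi\big(2^{-\ell_k(i)}-2^{-\ell_{k'}(i)}\big)\ \ge\ \psi(K-K').\tag{7}$$
In case 2 the limiting excess is therefore at least $\Phi(k')$.

In case 1, some $d_i$ is nonzero. Otherwise $L'=L$ and $K'=1$, so that $\nu'=\nu$. Since $\psi(y)>\frac32y$ for $y\ne0$, the middle sum in (7) exceeds $\frac32(1-K')\ge0$. ∎

### B. Choice of the Parameters

Every bordered word has $g>1$. We treat the constant words first, then the other short words, and finally the other long words.

**Proposition 3 (Constant UWs).** If $k$ is constant and $L\ge2$, there are $\alpha,s>0$ such that $\alpha(L'-L)+s(\gamma'-\gamma)>1$ for every competitor. In particular, $\Phi>0$.

*Proof.* By Lemma 1, the sequence $\varepsilon_2,\varepsilon_3,\dots$ is decreasing and strictly convex. Choose $\alpha_0$ strictly between $\varepsilon_{L+1}-\varepsilon_{L+2}$ and $\varepsilon_L-\varepsilon_{L+1}$.

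We have $\varepsilon=\varepsilon_{L+1}$, and $\varepsilon'\ge\varepsilon_{L'+1}$ with equality only for constant $k'$. Hence $\alpha_0(L'-L)+\varepsilon'-\varepsilon$ is positive for every competitor. It tends to infinity with $L'$, so its infimum is positive. Multiply by a large constant and apply (2). ∎

**Proposition 4 (Short UWs).** If $k$ is bordered and nonconstant with $L\le5$, the parameters in Table II give $\Phi>0$ for every competitor.

**Table II.** Parameters, and lower bounds on $\Phi(k')$ over competitors with $L'\le5$.

| $k$ | 010 | 0010 | 0101 | 00010 | 01001 | 00100 | 01010 |
|---|---|---|---|---|---|---|---|
| $\alpha$ | 1/2 | 1/2 | 1/2 | 2/3 | 2/3 | 2/3 | 2/3 |
| $s$ | 5/2 | 5 | 5 | 20 | 20 | 20 | 20 |
| bound | .012 | .010 | .014 | .030 | .010 | .003 | .036 |

*Proof.* The last row is obtained by substituting Table I into $\Phi$.

Let $L'\ge6$. Convexity and (5) give $\gamma'\ge1+\varepsilon'/(2\ln2)\ge1+2^{-L'}K'/\ln2$. Using $\psi(y)\ge y$, $K'\le1$ and $s2^{-L'}<\ln2$, we find
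$$\Phi(k')\ge\alpha(L'-L)+\frac{s2^{-L'}}{\ln2}-\big[1-K+s(\gamma-1)\big].$$
For $L\le4$, the bracket is below $1$ and $\alpha(L'-L)\ge1$. For $L=5$, the bracket is below $1.1$ and the first two terms add up to more than $1.11$. ∎

For longer words the parameters are given by a formula. Call a nonconstant word *critical* if its longest border is constant and has length $\lfloor(L-1)/2\rfloor$. An example is $001100$.

**Proposition 5 (Long UWs).** Let $k$ be bordered and nonconstant with $L\ge6$. Put $\beta=1$ if $k$ is alternating or critical, and $\beta=8/7$ otherwise. Let
$$\alpha=1-K+\beta/2,\qquad\sigma=\beta\vartheta v.$$
Then every competitor satisfies
$$\Phi_0(k'):=\alpha(L'-L)+\psi(K-K')+\sigma(\varepsilon'/\varepsilon-1)>0.$$

The proof is given in Appendix A. By (2), the choice $s=\sigma/(c\varepsilon)$ gives $\Phi\ge\Phi_0$. Propositions 2–5 now cover all binary words and prove our first theorem.

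**Theorem 1.** Every binary UW is strictly optimal for some source with finitely many letters.

### C. The Cost of Using Only $0\cdots01$

Although no overlap vector can be discarded, the loss from discarding all the bordered ones is bounded.

**Proposition 6 (One-bit bound).** For every source, the best UW of the form $0\cdots01$ has average codeword length at most one bit above the optimum. No smaller constant works for all sources.

*Proof.* Among words of length $L$, the word $0^L$ is avoided by the largest number of words of each length [8]. Every word avoiding $0^L$ is a codeword for the UW $0^L1$. Hence $c_{k,n}\le c_{0^L1,n}$ for all $n$, and $\ell_{0^L1}(i)\le\ell_k(i)+1$ for all $i$.

For sharpness, take $k=00$ with $\alpha,s$ from Proposition 3, and omit the middle term of (6). As $M\to\infty$, the average length for any $k'$ tends to $L'+(s/\alpha)\gamma'$, which is least at $k$. By (3), the limit for $0^m1$ is the limit for $0^m$ plus one. As before, only finitely many $m$ matter, so the loss tends to one bit. ∎

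## IV. Size of the Source Alphabet

Let $M_k$ be the smallest number of letters of a source for which $k$ is optimal.

**Theorem 2.** As $L\to\infty$, uniformly over UWs of length $L$,
$$\log_2M_k=(\ln2+o(1))\,2^L\qquad\text{if $k$ is unbordered,}$$
$$(2-o(1))\,2^L\le\log_2M_k\le(2+o(1))\,A\,2^L\qquad\text{if $k$ is bordered.}$$
The same estimates hold if strict optimality is required.

Since $A<1+2^{1-\pi}$, the two bounds for bordered words agree asymptotically when $\pi\to\infty$. Fewer than $2^{\pi_0+1}$ words of each length have $\pi\le\pi_0$. Combining Theorems 1 and 2 with $A<2$ gives the following.

**Corollary 1.** For all large $M$, every UW of length at most $\log_2\log_2M-2.1$ is strictly optimal for some source with at most $M$ letters. No UW of length at least $\log_2\log_2M+0.6$ is optimal for any such source.

### A. Enumeration of Codewords

For integers $n$, define
$$G(n)=\sum_i\max\{n+1-\ell_k(i),0\},\qquad F(n)=G(n)-G(n-1).$$
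Thus $F(n)$ counts the indices $i$ with $\ell_k(i)\le n$. Write
$$w=\varepsilon'/\varepsilon,\qquad q_y(w)=w^2e^{-y(w-1)}.$$
By Lemma 1, $w=(1+o(1))2^{L-L'}A/A'$ when $L,L'\to\infty$.

**Lemma 4.** There is an $L_0$ such that, uniformly for $L\ge L_0$ and all integers $n$,
$$G(n)=Cg^{n+L}+O\big(1+(5/3)^n\big),\qquad C=\frac{\varepsilon^2}{\vartheta(g-1)^2}.\tag{8}$$
Now let $L\to\infty$ and $10L\le n=O(2^L)$, and put $y=\varepsilon n/2$. Then $G(n)=\Theta(2^{n-L})$, and the relative error in (8) is $o(2^{-L})$. For bounded $L'-L$ and bounded $j$,
$$\frac{G'(n+j)}{G(n)}=(1+o(1))\,2^{j+L'-L}q_y(w).\tag{9}$$
For a competitor with $L'=L$, we have $|w-1|=\Omega(2^{-L})$ and
$$\ln\frac{G'(n)}{G(n)}=2\ln w-y(w-1)+o(|w-1|).\tag{10}$$
The order of magnitude, (9) and (10) also hold with $F$ in place of $G$.

The proof is in Appendix B. The error in (10) is small enough to separate overlap vectors that differ only in their last entry.

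### B. Proof of the Lower Bounds

Fix a small $\eta>0$ and let $L$ be large. We make two comparisons.

*First comparison.* Let $k=0^{L-1}1$ and $k'=0^{L-2}1$. We claim that $F'(n)\ge F(n)$ for $n\le(\ln2-\eta)2^L$.

For $n\ge10L$, (9) gives $F'(n)/F(n)=(2+o(1))e^{-n2^{-L}}>1$. For smaller $n$, note that the codewords of an unbordered UW are exactly the words avoiding it. A union bound then gives, for $m\le9L$,
$$c_{k',m+1}\ge2^{m+1}(1-10L\,2^{1-L})\ge2^m\ge c_{k,m}.$$

*Second comparison.* Let $k$ be bordered and $k'=0^{L-1}1$. We claim that $F'(n)\ge F(n)$ for $n\le(2-\eta)2^L$, with strict inequality at $n=10L$.

For $n\ge10L$ this follows from (10), because $w>1$ and
$$y(w-1)=\tfrac12\varepsilon'n(1-1/w)\le(2-\eta+o(1))\ln w.$$
It remains to prove $c_{k,m}\le c_{k',m}$ for $m\le9L$. For $m<L$ we have $c_{k',m}=2^m$. For $m\ge L$, a uniformly random word $b$ of length $m$ fails to be a codeword for $k'$ with probability at most $(m-L+1)2^{-L}$.

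The word $b$ fails for $k$ if $k$ occurs in $kb$ at shift $\pi$, an event of probability $2^{-\pi}$. This suffices when $2^{-\pi}\ge9L\,2^{-L}$. Otherwise, consider also the $m-L+1$ possible occurrences inside $b$. Distinct occurrences are at least $\pi$ apart, so any two of these events have joint probability at most $4^{-\pi}$. By Bonferroni's inequality, $b$ fails with probability at least
$$(m-L+1)2^{-L}+2^{-\pi}-(9L)^24^{-\pi}\ge(m-L+1)2^{-L}.$$
This proves the second claim.

Now let $k$ be any UW of length $L$, and take any source with $M$ letters. If $\log_2M\le(\ln2-2\eta)2^L$, the comparisons give
$$\ell_{0^{L-2}1}(i)\le\ell_{0^{L-1}1}(i)\le\ell_k(i)\qquad(i\le M),$$
and the first inequality is strict at $i=1$. If $k$ is bordered and $(\ln2-2\eta)2^L<\log_2M\le(2-2\eta)2^L$, the second inequality still holds, and it is strict at $i=F(10L)+1\le M$. In neither case is $k$ optimal. ∎

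### C. Proof of the Upper Bounds

For a fixed $y>0$, put $N=\lfloor2y/\varepsilon\rfloor$ and $M(y)=F(N)$. Then $\log_2M(y)=(y+o(1))A2^L$. Let $d_y$ be the excess average length of $k'$ over $k$ for the uniform source on $M(y)$ letters.

For every integer $n$,
$$\sum_{i\le M(y)}\ell_{k'}(i)\ge(n+1)M(y)-G'(n).$$
Equality holds for $k'=k$ at both $n=N-1$ and $n=N$. Therefore, for every integer $j$,
$$d_y\ge j+\frac{G(n)}{M(y)}\left(1-\frac{G'(n+j)}{G(n)}\right),\qquad n\in\{N-1,N\}.\tag{11}$$
By (8), $G(n)/M(y)$ tends to $1$ for $n=N-1$ and to $2$ for $n=N$.

Fix $0<\eta<1/4$. Form a source by placing weight $\alpha$ on the first letter, adding the uniform distribution on the first $M(y)$ letters for each $y\in Y$, and normalizing. The parameters are as follows.

| $k$ | $\alpha$ | $Y$ |
|---|---|---|
| unbordered | $0$ | $\{\ln2+\eta\}$ |
| constant | $3/2$ | $\{2\}$ |
| all others | $2$ | $\{2-\eta,\,2+\eta\}$ |

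Since $\eta$ is arbitrary, it suffices to show that, for large $L$, every competitor has
$$E:=\alpha(L'-L)+\sum_{y\in Y}d_y>0.$$
Suppose that this fails along a sequence of pairs $(k,k')$ with $L\to\infty$. Passing to a subsequence, assume that the row of the table is fixed and that $L'-L$ is constant or tends to $\pm\infty$.

If $L'-L\to+\infty$, then (8) gives $G'(N)/G(N)=O(2^{L-L'})+o(1)$. Taking $j=0$ in (11) gives $E>0$.

If $i=L-L'\to+\infty$, take $j=2i$. When $L'\ge L_0$, (8) and $2^i=O(w)$ give
$$G'(N+2i)/G(N)=O(2^iq_y(w))+o(1)\to0.$$
The finitely many words with $L'<L_0$ have growth rates bounded away from $2$, so the ratio tends to zero for them too. Hence $d_y>2i$ and $E>0$.

We may therefore assume that $L'-L$ is constant and $w\to w_0\in(0,\infty)$. By (9) and (11),
$$\liminf d_y\ge j+\psi\big(1-2^{j+L'-L}q_y(w_0)\big).\tag{12}$$

*1) Unbordered $k$.* Here $\ln2<y<1$, and we take $j=0$. If $L'=L$, then $w<1$ and the right side of (10) is at most $(2-y+o(1))(w-1)<0$. Thus $d_y>0$.

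Otherwise, by (12), it suffices to show $2^{L'-L}q_y(w_0)<1$. This quantity is at most $w_0e^{-y(w_0-1)}$, since $2^{L'-L}w_0\le1$.

- If $L'>L$, then $w_0\le\frac12$, and the quantity is at most $e^{y/2}/2<1$.
- If $L'\le L-2$, then $w_0\ge2$, and it is at most $2e^{-y}<1$.
- If $L'=L-1$, then $w_0\le2$. Since $q_y$ increases on $[0,2]$, it is at most $q_y(2)/2=2e^{-y}<1$.

*2) Constant $k$.* We have $q_2(w)\le1$, with equality only at $w=1$. We apply (12) in each case.

- If $L'>L$, the choice $j=L-L'$ gives $\liminf E\ge\frac12$.
- If $L'=L$, then $w_0\ge\frac32$, and $j=0$ gives $\liminf E>0$.
- If $L'=L-i$ with $i\ge1$, then $w_0\ge2^i$, so $2^iq_2(w_0)\le w_0q_2(w_0)\le8e^{-2}<1.1$. The choice $j=2i$ gives $\liminf E\ge i/2-0.1>0$.

*3) All other $k$.* Take $j=L-L'$ for both values of $y$, which cancels the term $\alpha(L'-L)$. If $w_0\ne1$, then
$$\liminf E\ge2-2q_2(w_0)\cosh\big(\eta(w_0-1)\big)>0.$$
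Indeed, $q_2(w)\cosh(\eta(w-1))$ equals $1$ at $w=1$, and its logarithmic derivative $-2(w-1)/w+\eta\tanh(\eta(w-1))$ has the sign of $1-w$.

If $w_0=1$, Lemma 2 shows that eventually either $L'=L$, or $k'$ is constant of length $L-1$.

Suppose $L'=L$, and put $u=\eta|w-1|>0$. By (10), the ratio $G'(n)/G(n)$ is $1+u+o(u)$ for one value of $y$ and $1-u+o(u)$ for the other. In (11), use $n=N-1$ for the former and $n=N$ for the latter. This gives
$$E\ge-u+2u+o(u)>0.$$

Finally, suppose $k'=0^{L-1}$. By (3), it has the same growth rate as the competitor $0^{L-1}1$, and its constant $C$ in (8) is smaller by the factor $g'-1<1$. So the main term of $G'(n+1)$ is smaller than that of $G_{0^{L-1}1}(n)$. The relative errors are $o(2^{-L})=o(u)$, and the preceding bound on $E$ applies again.

Every case contradicts $E\le0$, which proves Theorem 2. ∎

## V. Conclusion

Every overlap vector is the unique best choice of UW for some finite source. For long UWs, the alphabet must be doubly exponential in the length, and bordered words need much larger alphabets than unbordered ones. The UWs $0\cdots01$ always come within one bit of the optimum.

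Theorem 2 leaves the exact constant undetermined for words of bounded least period. We have also not treated nonbinary code alphabets.

## Appendix A: Proof of Proposition 5

Write $T=\sigma(\varepsilon'/\varepsilon-1)$. If $k$ is not alternating, its borders have length at most $L-3$, and Lemma 2 applies with $m=L-3$. Together with (5), this gives
$$\begin{aligned}&1-K\le x<\tfrac16&&\text{if $k$ is not alternating,}\\&1-K\le\tfrac14,\quad\tfrac5{16}\le x<\tfrac13&&\text{if $k$ is alternating.}\end{aligned}\tag{13}$$
By (4), $1>\vartheta\ge1-(L-1)\varepsilon/g>0.91$. Lemma 1 and (5) then give
$$\tfrac{11}{12}A\le v\le A,\qquad\tfrac56\beta A\le\sigma<\beta v,\qquad T\ge\sigma\big(2^{L-L'}vK'-1\big).\tag{14}$$

For $1\le b\le L$, the function $t^{b-1}(t-2)$ is convex on $[2-4/L,2]$. Hence so is $\chi$. If $L'=L$, this interval contains $g$ and $g'$, and the tangent at $g$ gives
$$\vartheta(\varepsilon'/\varepsilon-1)\ge-\chi(g')=\varepsilon'\big(\varphi(g')-\varphi'(g')\big).$$
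With $R=R(g')$ from Lemma 3, this becomes
$$T\ge\beta\,\frac{\varepsilon'}{\varepsilon}\,R\,(A-A')\qquad(L'=L).\tag{15}$$

**Case 1: $L'=L$ and $\nu'<\nu$.** Here $\varepsilon'>\varepsilon$ and $\pi'\ge\pi$, so $\delta'\le\delta$. It suffices to show
$$T>K'-K=(A-A')-(\delta-\delta').$$
For $\beta=8/7$, this follows from (15) and $R>7/8$.

If $k$ is alternating, then $\pi'\ge3$ and
$$\delta-\delta'>\tfrac1{16}-\tfrac1{56}>\tfrac1{24}>\tfrac18(A-A').$$
So $R>7/8$ suffices again.

If $k$ is critical, then $\varphi-\varphi'$ has nonnegative coefficients. Let $m$ be its degree. Then
$$R\ge(g'/2)^m\ge1-m\varepsilon'/2,\qquad \varepsilon'/\varepsilon\ge\varepsilon'\varphi(g')\ge1+\varepsilon'g'^m.$$
The product of these bounds exceeds $1$, because $m\varepsilon'\le1$ and $g'^m>m$. Thus $T>\beta(A-A')$, as required.

The last argument also applies to any $k$ when $k'=0^{L-1}1$. We record the consequence:
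$$\sigma(\varepsilon_L/\varepsilon-1)>\beta x.\tag{16}$$

**Case 2: $L'=L$, $\nu'>\nu$ and $k'$ is nonconstant.** Now $k$ is not alternating, and (15) gives $T>-\beta(A'-A)$. Since $\psi(y)\ge2y$, it suffices to prove
$$\delta'-\delta\le(1-\beta/2)(A'-A).\tag{17}$$
The factor on the right is $1/2$ for critical $k$ and $3/7$ otherwise. The left side vanishes unless $\pi'<\pi$ and $2\pi'\le L$, so assume both.

Suppose $\pi'=2$. Then $x'\ge\frac14+\delta'-2^{-L}$ and $\delta'\le\frac1{12}-\frac13 2^{-L}$, whence
$$3x'-7\delta'\ge\tfrac5{12}-\tfrac53\,2^{-L}\ge\tfrac{25}{64}.$$
On the other hand, $3x-7\delta<\frac{25}{64}$. For $\pi=3$ this follows from $x<\frac16$ and $\delta\ge\frac1{64}$, and for $\pi\ge4$ it follows from $x<\frac18$. Subtraction gives (17).

Suppose $\pi'\ge3$. The borders of $k$ have length at most $m=L-\pi'-1$, and $m\ge\lfloor(L-1)/2\rfloor$.

If $k$ has no constant border of length $m$, Lemma 2 gives $x<\frac23\,2^{-\pi'}$. Then $A'-A>\frac13\,2^{-\pi'}$ and $\delta'<\frac17\,2^{-\pi'}$, which proves (17).

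Otherwise $k$ is critical, $\pi'=\lfloor L/2\rfloor$, $x=2^{-\pi'}-2^{1-L}$ and $\delta'=2^{-2\pi'}$. For even $L$ we get $A'-A\ge2^{1-L}=2\delta'$. For odd $L$, the word $k'$ also has period $L-1$, so $A'-A\ge2^{2-L}=2\delta'$. Again (17) holds.

**Case 3: $L'=L$ and $k'$ is constant.** Here $\frac12<K'\le\frac{33}{64}$, and (14) gives
$$\Phi_0>2(K-K')-\beta v(1-vK').$$
If $k$ is not alternating, use $v(1-vK')<\frac12$ to get $\Phi_0>2(\frac56-\frac{33}{64})-\frac47>0$.

If $k$ is alternating, then $v>1.2>1/(2K')$, so $v(1-vK')\le1.2-1.44K'$. Hence $\Phi_0>0.3-0.56K'>0$.

**Case 4: $L'=L+j$ with $j\ge1$.** By (14),
$$\Phi_0\ge j\alpha+K-K'+\sigma(2^{-j}vK'-1).$$
The right side decreases in $K'$, since $\sigma v/2<\beta A^2/2<1$. We may therefore set $K'=1$. As $v<4/3$, we have $0<v(1-2^{-j}v)\le j/2$. Consequently
$$\Phi_0>j\alpha+K-1-\beta j/2=(j-1)(1-K)\ge0.$$

**Case 5: $L'=L-j$ with $j\ge1$.** We derive three lower bounds and then check their signs.

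If $j=1$ and $k'$ is constant, then $\varepsilon'=\varepsilon_L$ and $K'\le\frac{17}{32}$. By (16),
$$\Phi_0>\tfrac{15}{16}-3(1-K)+\beta\big(x-\tfrac12\big).\tag{18}$$

In the remaining cases $2^jK'\ge\frac32$, and (14) gives
$$T\ge\tfrac56\beta A\big(\tfrac{11}{12}A\,2^jK'-1\big).$$

If $j=1$ and $k'$ is nonconstant, use $\psi(y)\ge\frac32y$. The resulting bound increases in $K'$. Setting $K'=\frac34$ and dropping the positive term in $x^2$ gives
$$\Phi_0\ge\tfrac38-\tfrac52(1-K)+\beta\big(\tfrac{35}{24}x-\tfrac3{16}\big).\tag{19}$$

If $j\ge2$, use $\psi(y)\ge2y$. The bound increases in $K'$, so set $K'=\frac12$. It then increases in $j$, because $\alpha\le\frac34$. Setting $j=2$ and again dropping the term in $x^2$ gives
$$\Phi_0\ge1-4(1-K)+\beta\,\frac{80x-11}{36}.\tag{20}$$

If $k$ is not alternating, replace $1-K$ by $x$ in (18)–(20). All three expressions decrease in $x$. At $x=\frac16$ they equal
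$$\tfrac7{16}-\tfrac\beta3,\qquad\tfrac\beta{18}-\tfrac1{24},\qquad\tfrac13+\tfrac{7\beta}{108},$$
which are positive.

If $k$ is alternating, (13) shows that they are at least $0$, $\frac7{384}$ and $\frac7{18}$. Since (18) is strict, $\Phi_0>0$ in every case. ∎

## Appendix B: Proof of Lemma 4

On $|z|\le3/5$ we have $|\sum_{i\in P}z^i|\ge1/10$. For nonconstant words this follows from $\sum_{i\ge2}(3/5)^i=9/10$. For constant words it follows from the expression $(1-z^L)/(1-z)$.

For large $L$, therefore, $|h(z)|\ge1/100$ on $|z|=3/5$. By Rouché's theorem, $h$ has exactly one zero inside this circle, namely $1/g$. Extracting its residue in (1), we find that the number of indices with $\ell_k(i)=n$ is
$$\frac{\varepsilon^2}{\vartheta}\,g^{n+L-2}+O\big((5/3)^n\big).$$
This also holds for $0\le n\le L$, where the count and the main term are both $O(1)$. Summing twice gives (8). The main term of $F$ is that of $G$ multiplied by $1-1/g$.

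For $10L\le n=O(2^L)$, the main term is $\Theta(2^{n-L})$. The relative error is thus $O(2^L(5/6)^{10L})=o(2^{-L})$. Since $C=(1+o(1))\varepsilon^2$ and $(g/2)^n=(1+o(1))e^{-y}$, we obtain (9).

Now let $k'$ be a competitor with $L'=L$. Then $w$ is bounded away from $0$ and $\infty$. If $\nu'<\nu$, Lemma 3 gives
$$w\ge\varepsilon'\varphi(g')\ge1+\tfrac78\,2^{-L}D.$$
Exchanging the two words covers the other order, so $|w-1|=\Omega(2^{-L}D)$.

In $\vartheta=1-\varepsilon^2\dot\varphi(g)$, change $\varepsilon$, $g$ and $\varphi$ to their primed values one at a time. This gives
$$\vartheta'-\vartheta=O\big(L2^{-L}|w-1|\big)+O\big(L4^{-L}2^m\big),$$
where $m=\deg(\varphi-\varphi')$. By Lemma 3, $2^m\le3\cdot2^{L/2}D$, so both terms are $o(|w-1|)$. Also $g-g'=\varepsilon(w-1)$. Hence
$$\ln\frac{C'}{C}=2\ln w+o(|w-1|),\qquad(n+L)\ln\frac{g'}{g}=-y(w-1)+o(|w-1|).$$
The relative errors in (8) are also $o(|w-1|)$, which proves (10). The change in the factor $1-1/g$ is $o(|w-1|)$ as well, so the same estimate holds for $F$. ∎
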